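\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linewidth=1pt]{mdframed}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A dichotomy for generalized pattern-based energies\\ whose patterns are part of the input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized pattern-based energy assigns weights to those segments of a labeling $x\in D^n$ that match the words of a dictionary $\Pi$. We classify the complexity of such energies when the dictionary is part of the input and matching is decided by a fixed finite automaton, which reads a pattern and a segment in parallel. This covers exact words, words over classes of labels, wildcards, patterns of growth and decline, and numerical thresholds.

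For every automaton one of two cases holds, and it is decidable which. In the first case, the partition function over any commutative semiring can be computed in time $n\cdot{\rm poly}(|D|,\|\Pi\|)$, where $\|\Pi\|$ is the total length of the patterns. In the second case, minimization with weights of both signs is NP-hard, the partition function is \#P-hard, and $(\min,+)$-circuits need size $2^{n^{\Omega(1)}}$. No auxiliary predicates are assumed. The same alternative holds for tree automata, with a polynomial in place of a linear dependence on $n$.

The main tool is a theorem of Sauer--Shelah type that does not need bounded VC dimension. For a fixed automaton, either any $m$ patterns of length $n$ cut $D^n$ into ${\rm poly}(n,m)$ cells, or for every $m$ some $m$ patterns of length ${\mathcal O}(m)$ cut out $2^m$ cells.
\end{abstract}

\section{Introduction}
In a valued constraint satisfaction problem (VCSP) one labels variables by elements of a finite set $D$ so as to minimize a sum of local costs. If the variables form a chain and every cost depends on a segment of length at most $l_{\max}$, then dynamic programming takes about $n|D|^{l_{\max}}$ steps. Pattern-based potentials avoid the exponential factor. Their costs are nonzero only on the words of a dictionary $\Pi$, and inference is linear in $n$ and in the total length $\|\Pi\|=\sum_{\pi\in\Pi}|\pi|$~\cite{Ye,TK}.

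Takhanov~\cite{Tak} replaced words by predicates. If a pattern $\pi$ stands for a predicate $\varrho_\pi\subseteq D^{|\pi|}$, the energy becomes
\begin{equation}\label{energy}
E(x)=\sum_{\pi\in\Pi}\ \sum_{\substack{[i,j]\subseteq[1,n]\\ j-i+1=|\pi|}}c^\pi_{ij}\cdot[x_{i:j}\in\varrho_\pi],\qquad x\in D^n .
\end{equation}
That paper raised the problem of avoiding an exponential dependence on $l_{\max}$, and observed that this is impossible in general under the exponential time hypothesis. It gave algorithms that are polynomial in the size of a closure of the set of predicates, and listed languages with a small closure. A small closure is only a sufficient condition. It does not tell us which notions of a pattern keep the good behaviour of ordinary words.

Every fixed finite set of predicates is tractable on a chain. So, to obtain a classification problem, we fix only the way in which a pattern is matched, and leave the dictionary in the input. We assume that the relation $x\in\varrho_\pi$ is recognized by a finite automaton that reads $\pi$ and $x$ in parallel, and we call $\Gamma=\{\varrho_\pi\}$ an \emph{automatic family}. Equivalently, matching is defined by a monadic second-order formula with set parameters. Our results are the following.
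\begin{itemize}
\item We define a \emph{bridge}, a finite configuration in the monoid of the automaton. Its presence is decidable.
\item If $\Gamma$ has no bridge, then the partition function of~\eqref{energy} over any commutative semiring can be computed in time $n\cdot{\rm poly}(|D|,\|\Pi\|)$. The degree of the polynomial depends only on the size of the monoid. This case includes dictionaries whose closure is exponential in both directions of the chain.
\item If $\Gamma$ has a bridge, then minimization with weights of both signs is NP-hard, the partition function is \#P-hard, and $(\min,+)$-circuits need size $2^{n^{\Omega(1)}}$. Only predicates of $\Gamma$ are used, and unary terms need not be available.
\item The same alternative holds for tree automata, with time polynomial in the size of the input.
\end{itemize}

The main difficulty comes from the dictionary. A family may have exponentially many predicates of each arity, and together they may determine the labeling completely. This happens already for ordinary words. An algorithm must therefore use the fact that few predicates occur in the instance, while the criterion must refer to the automaton alone. Theorem~\ref{types} connects the two. It bounds the information that any $m$ patterns can extract from a word, apart from a part that is described explicitly by the automaton.

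\section{Related work}
Pattern-based potentials were introduced in computer vision~\cite{KP} and in sequence labeling~\cite{Ye}, and faster algorithms were given in~\cite{TK}. The algorithms of~\cite{Tak} work with closures $\overline{\Gamma_\Pi^\cap}\subseteq\Gamma_\Pi^\ast$ of the finite language $\Gamma_\Pi=\{\varrho_\pi\mid\pi\in\Pi\}$. The smaller one is generated by taking prefixes and right-aligned intersections. Papay, Klinger and Pad\'o~\cite{PKP} attach weights to the end positions of matches of regular expressions. Their product automaton can be exponential in the number of patterns, and they leave aside the question of when it is smaller. Table~\ref{table} compares the running times.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Algorithm & Patterns & Time\\ \hline
\cite{Ye,TK} & words & ${\mathcal O}(n|D|\,\|\Pi\|)$\\ \hline
\cite{Tak} & cartesian products & ${\mathcal O}(n|D|^2|\overline{\Gamma_\Pi^\cap}|^2)$\\ \hline
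\cite{Tak} & arbitrary predicates & ${\mathcal O}(n|\Gamma_\Pi^\ast|^2)$\\ \hline
Algorithm~\ref{alg} & any automatic family without a bridge & $n\cdot{\rm poly}(|D|,\|\Pi\|)$\\ \hline
\end{tabular}
\caption{Algorithms for arbitrary weights. Both closures can be exponential in $\|\Pi\|$.}\label{table}
\end{table}

\subsection{Automata and structural restrictions in constraint satisfaction}
Bulatov, Gong, Khoussainov and Wang~\cite{BGKW} study decision CSPs in which an automaton defines one relation of each arity, and they prove a dichotomy over the Boolean domain. Their languages correspond to our case of a one-letter pattern alphabet, but their scopes are arbitrary tuples, so the problems differ. The term ``automatic family'' comes from learning theory~\cite{JLS}.

Structural algorithms for counting and optimization are known for bounded ps-width~\cite{STV}, for bounded projection-width~\cite{DelPia}, and for constraints with small decision diagrams and bounded incidence treewidth~\cite{CSZ}. As in~\cite{STV}, our messages are indexed by an inside class and an outside class. On words this device goes back to bimachines~\cite{Sch}. Our way of placing weights on edges is a form of weight pushing~\cite{Mohri}.

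\subsection{Counting traces}
The Sauer--Shelah lemma~\cite{Sauer} bounds the number of traces of a set system of bounded VC dimension. Monadic second-order formulas with \emph{first-order} parameters define such systems on words and trees, see~\cite{PP}. Polynomial-versus-exponential alternatives in terms of the length alone are known for sliding windows~\cite{GHKLM} and for the number of answers to set queries~\cite{GLN}. Neither kind of bound is sufficient here. Remark~\ref{both} shows that our bound must involve both the length and the number of patterns.

\section{Automatic families of patterns}
We write $[n]=\{1,\dots,n\}$, and $x_I$ denotes the restriction of a word $x$ to a set of positions $I$. Let $\Sigma$ and $D$ be finite alphabets. Two words $\pi\in\Sigma^k$ and $x\in D^k$ form one word $(\pi,x)$ over $\Sigma\times D$.

\begin{definition}
A regular language $\mathcal L\subseteq(\Sigma\times D)^+$ defines the \emph{automatic family} $\Gamma=\{\varrho_\pi\}_{\pi\in\Sigma^+}$, where $\varrho_\pi=\{x\in D^{|\pi|}\mid(\pi,x)\in\mathcal L\}$.
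\end{definition}

Let $\mathcal R=(R,\oplus,\otimes)$ be a commutative semiring with neutral elements $\mathbf 0$ and $\mathbf 1$. We use the problem names of~\cite{Tak}.

\begin{mdframed}
The problem $PPSS(\Gamma,\mathcal R)$.

{\bf Instance}: a number $n$ in unary, a finite nonempty dictionary $\Pi\subseteq\Sigma^+$, and weights $c_\lambda\in R$ for $\lambda\in\Lambda$. Here $\Lambda$ consists of the triples $(\pi,i,j)$ with $\pi\in\Pi$, $[i,j]\subseteq[1,n]$ and $j-i+1=|\pi|$.

{\bf Solution}: with $g_{(\pi,i,j)}(x)=[x_{i:j}\in\varrho_\pi]$, the value
$$Z=\bigoplus_{x\in D^n}\ \bigotimes_{\lambda\in\Lambda:\,g_\lambda(x)=1}c_\lambda .$$
\end{mdframed}

For the $(\min,+)$ semiring and rational weights this is the minimization of~\eqref{energy}, denoted $PPM(\Gamma)$. For $(\mathbb Q,+,\times)$ it is the usual partition function. A \emph{$(\min,+)$-circuit for $(n,\Pi)$} has the weights and rational constants as inputs, has binary gates $\min$ and $+$, and outputs $\min_xE(x)$ for all rational weights.

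It is convenient to give all constraints the same length. Add a blank letter $\square$ to $\Sigma$, and for $\lambda=(\pi,i,j)$ put $\hat\lambda=\square^{i-1}\pi\square^{n-j}$. The language
$$\mathcal L_\square=\{(\square^a\pi\square^b,\ x'xx'')\mid a,b\geq0,\ x'\in D^a,\ x''\in D^b,\ (\pi,x)\in\mathcal L\}$$
is regular. Let $h$ be its syntactic morphism onto a finite monoid $M$, and let $f:M\to\{0,1\}$ indicate acceptance. We call $M$ the \emph{monoid of $\Gamma$}. We have $g_\lambda(x)=f(h(\hat\lambda,x))$. For any other word $\omega$ of length $n$ over $\Sigma\cup\{\square\}$, the function $f(h(\omega,x))$ is either a constraint for some dictionary or identically zero. Note also that $h(\square^k,x)$ is the same element for all $k\geq1$ and $x\in D^k$.

\section{Switches and bridges}
The next definition applies to any morphism $h$ from words over a product alphabet $\Sigma\times D$ onto a finite monoid $M$. For the monoid of $\Gamma$, the first alphabet includes $\square$.

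\begin{definition}\label{switch}
A pair $(\mu,\mu')\in M^2$ is a \emph{switch} if there are $\alpha,\beta\in M$ and words $p,q,r$ over $\Sigma$ and $u,v$ over $D$, all of the same positive length, such that
$$\alpha h(p,u)=\alpha h(p,v)=\alpha,\qquad h(r,u)\beta=h(r,v)\beta=\beta,$$
$$\mu=\alpha h(q,u)\beta,\qquad \mu'=\alpha h(q,v)\beta .$$
The equivalence relation on $M$ generated by the switches is denoted by $\sim$.
\end{definition}

Switches are symmetric, and they remain switches after multiplication on the left or on the right. Hence $\sim$ is a congruence.

To see what a switch does, choose words with $\alpha=h(p_0,x_0)$ and $\beta=h(r_0,y_0)$. For all $w_1,\dots,w_m\in\{u,v\}$ and $j\in[m]$,
\begin{equation}\label{read}
h(p_0\,p^{j-1}q\,r^{m-j}r_0,\ x_0w_1\cdots w_my_0)=\alpha h(q,w_j)\beta .
\end{equation}
Thus a labeling can store any number of bits, and a pattern can read one of them while ignoring the others.

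\begin{definition}
A \emph{bridge} of $\Gamma$ is a pair of switches $(\mu,\mu')$, $(\nu,\nu')$ in its monoid for which the mixed difference
\begin{equation}\label{mixed}
f(\mu\nu)-f(\mu'\nu)-f(\mu\nu')+f(\mu'\nu')
\end{equation}
is nonzero.
\end{definition}

\begin{theorem}\label{main}
Let $\Gamma$ be an automatic family with monoid $M$.
\begin{enumerate}
\item[(a)] If $\Gamma$ has no bridge, then for every commutative semiring $\mathcal R$ the problem $PPSS(\Gamma,\mathcal R)$ is solvable in time ${\mathcal O}\big(n(2|D|\,\|\Pi\|)^{\kappa}\big)$, with semiring operations at unit cost. The exponent $\kappa$ depends only on $|M|$, and the sequence of operations does not depend on the weights.
\item[(b)] If $\Gamma$ has a bridge, then $PPM(\Gamma)$ is NP-hard for polynomially bounded integer weights, and $PPSS(\Gamma,(\mathbb Q,+,\times))$ is \#P-hard under Turing reductions for positive weights. Moreover, for infinitely many $n$ there is a dictionary with $\|\Pi\|=n^{{\mathcal O}(1)}$ such that every $(\min,+)$-circuit for $(n,\Pi)$ has size $2^{n^{\Omega(1)}}$.
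\end{enumerate}
Given $M$, $h$ and $f$, the existence of a bridge can be decided in time polynomial in $|M|$, $|\Sigma|$ and $|D|$.
\end{theorem}

The last statement is easy. The tuples
$$\big(h(p,u),h(p,v),h(q,u),h(q,v),h(r,u),h(r,v)\big)$$
form the subsemigroup of $M^6$ generated by the tuples of one-letter words. So all switches can be listed, and~\eqref{mixed} can be checked for each pair of them.

Part (a) is proved in Section~\ref{algorithm} and part (b) in Section~\ref{hardness}. Part (a) rests on the following bound, whose proof is given in Section~\ref{bound}.

\begin{theorem}\label{types}
Let $h$ be a morphism from $(\Sigma\times D)^\ast$ onto a finite monoid $M$, and let $\Pi\subseteq\Sigma^n$ have $m$ elements, where $n,m\geq1$. Call the vector of $\sim$-classes of the elements $h(\pi,x)$, $\pi\in\Pi$, the \emph{type} of $x\in D^n$. Then there are at most $(2nm|D|)^{\kappa_0}$ types, where $\kappa_0$ depends only on $|M|$.
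\end{theorem}

\begin{corollary}\label{traces}
For every automatic family exactly one of the following holds.
\begin{itemize}
\item For all $n$, $m$ and all $\pi_1,\dots,\pi_m\in\Sigma^n$, the vector $([x\in\varrho_{\pi_j}])_{j\in[m]}$ takes $(2nm)^{{\mathcal O}(1)}$ values on $D^n$.
\item For every $m$ there are $m$ patterns of a common length ${\mathcal O}(m)$ for which it takes all $2^m$ values.
\end{itemize}
\end{corollary}
\begin{proof}
Use the syntactic morphism of $\mathcal L$, without blanks. If $\sim$ is equality, then Theorem~\ref{types} gives the first case. Otherwise some switch has $\mu\neq\mu'$. Since the monoid is syntactic, we can multiply this switch on both sides so that exactly one of its members is accepting. Then~\eqref{read} gives the second case.
\end{proof}

\begin{remark}\label{both}
Both parameters are needed in the first case. For $\varrho_\pi=\{\pi\}$ there are at most $m+1$ values, but all patterns of length $n$ together give $|D|^n$. Now let $\Sigma=D=\{0,1\}$ and $\varrho_\pi=\{0^{i-1}10^{n-i}\mid\pi_i=1\}$. There are at most $n+1$ values, but all $2^m$ values can occur when $n\geq2^m$. So the VC dimension can be unbounded in the first case.
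\end{remark}

\section{Algorithm for $PPSS(\Gamma,\mathcal R)$ without bridges}\label{algorithm}
Assume that $\Gamma$ has no bridge. The expression~\eqref{mixed} telescopes along a sequence of switches in either argument. Therefore
\begin{equation}\label{additive}
f(\mu\nu)-f(\mu'\nu)=f(\mu\nu')-f(\mu'\nu')\qquad\text{whenever }\mu\sim\mu'\text{ and }\nu\sim\nu'.
\end{equation}

For $0\leq s\leq n$ let $\Lambda_s=\{(\pi,i,j)\in\Lambda\mid i\leq s<j\}$ be the set of constraints that cross the cut after position $s$. Partition the prefixes $x\in D^s$ into \emph{left classes} according to the $\sim$-classes of $h(\hat\lambda_{1:s},x)$, $\lambda\in\Lambda_s$. Partition the suffixes $y\in D^{n-s}$ into \emph{right classes} in the same way, using $h(\hat\lambda_{s+1:n},y)$.

We have $|\Lambda_s|\leq\|\Pi\|$. All nonempty blank words have the same value, so these classes depend only on the $l_{\max}\leq\|\Pi\|$ positions next to the cut. By Theorem~\ref{types}, each cut has at most
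\begin{equation}\label{count}
(2|D|\,\|\Pi\|^2)^{\kappa_0}
\end{equation}
left classes and at most as many right classes.

Let $S$ be a left class at $s-1$ and let $a\in D$. All words $xa$ with $x\in S$ lie in one left class at $s$, which we denote by $Sa$. Indeed, $\sim$ is a congruence, and a constraint of $\Lambda_s\setminus\Lambda_{s-1}$ is blank before position $s$. In the same way, a right class $T$ at $s$ determines a right class $aT$ at $s-1$.

Define a layered graph whose vertices in layer $s$ are the pairs of a left class and a right class at $s$. For each $S$, $a$, $T$ as above, add an edge $e=(S,a,T)$ at position $s$, going from $(S,aT)$ to $(Sa,T)$. Layers $0$ and $n$ have one vertex each. The letters of a path between them determine its left classes from left to right and its right classes from right to left. So these paths correspond bijectively to the words of $D^n$.

The classes do not determine the values of the constraints. The next lemma shows that the weights can nevertheless be placed on edges.

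\begin{lemma}\label{charge}
For each $\lambda=(\pi,i,j)$ there are numbers $w_\lambda(e)\in\{0,1\}$ such that, for every labeling, $g_\lambda$ equals the sum of $w_\lambda(e)$ along its path. They vanish on edges at positions outside $[i,j]$.
\end{lemma}
\begin{proof}
Write $g=g_\lambda$. For a vertex $V=(S,T)$ in layer $s$, and for $x\in S$, $y\in T$, put
$$b_V(y)=\begin{cases}\min_{x'\in S}g(x'y)&\text{if }s<j,\\ 0&\text{if }s\geq j,\end{cases}
\qquad\qquad \varepsilon_V(x)=g(xy)-b_V(y).$$
We claim that $\varepsilon_V(x)$ does not depend on $y\in T$. For $s<i$ it is zero, and for $s\geq j$ the function $g$ ignores $y$. For $i\leq s<j$, equation~\eqref{additive} shows that $g(xy)-g(x'y)$ does not depend on $y\in T$ for any $x'\in S$. Taking the maximum over $x'$ proves the claim.

Let $e=(S,a,T)$ be an edge at position $s$ from $V$ to $V'$. For $x\in S$ and $y\in T$,
\begin{equation}\label{edge}
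\varepsilon_{V'}(xa)-\varepsilon_V(x)=b_V(ay)-b_{V'}(y).
\end{equation}
The left side does not depend on $y$, and the right side does not depend on $x$. So both equal a constant $w_\lambda(e)$.

This constant is zero for $s<i$ and for $s>j$. For $s=j$ it is $b_V(ay)\in\{0,1\}$. For $i\leq s<j$ the class $Sa$ contains every $xa$ with $x\in S$, and hence $0\leq b_{V'}(y)\leq b_V(ay)\leq1$. Finally, $\varepsilon$ equals $0$ in layer $0$ and equals $g$ in layer $n$, so summing~\eqref{edge} along a path proves the lemma.
\end{proof}

\begin{algorithm}
\caption{Computing $Z$ for a family without bridges}\label{alg}
\begin{algorithmic}[1]
\State Generate the left classes for $s=0,\dots,n$ and the right classes for $s=n,\dots,0$.
\State Set the message in layer $0$ to $\mathbf 1$ and all other messages $W_s(S,T)$ to $\mathbf 0$.
\State For $s=1,\dots,n$ and each edge $e=(S,a,T)$ at position $s$, set
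$$W_s(Sa,T):=W_s(Sa,T)\oplus\Big(W_{s-1}(S,aT)\otimes\bigotimes_{\lambda:\,w_\lambda(e)=1}c_\lambda\Big).$$
\State Return the message in layer $n$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
By Lemma~\ref{charge}, the product along the path of $x$ contains $c_\lambda$ once if $g_\lambda(x)=1$, and does not contain it otherwise. Hence Algorithm~\ref{alg} returns $Z$.

A class is stored as its vector of $\sim$-classes. The left classes at $s$ are found by listing all $Sa$ and removing repetitions, and the right classes are found symmetrically. In the same forward pass we compute, for $\lambda\in\Lambda_s$, the sets $\{h(\hat\lambda_{1:s},x)\mid x\in S\}\subseteq M$. Each is a union of sets of the previous layer multiplied by the value of a letter. The backward pass gives the corresponding sets for right classes.

These sets suffice to evaluate the right side of~\eqref{edge}. At most $\|\Pi\|$ constraints cover any position, so~\eqref{count} gives the stated time.
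\end{proof}

\section{A bound on the number of types}\label{bound}
We represent each type by its lexicographically least word. If there are too many representatives, we find two of them that can exchange a segment without changing their types. One of the two exchanges then produces a smaller word of the same type.

\begin{lemma}\label{spread}
Let $B\geq2$, and let $X\subseteq D^n$ have at least $(n|D|B)^J$ elements. Then there are a partition of $[n]$ into intervals $I_1,\dots,I_J$ and a nonempty set $A\subseteq X$ such that, for each $l$, at most $|A|/B$ words of $A$ have any given restriction to $I_l$.
\end{lemma}
\begin{proof}
Let $X'$ be a set of at least $B$ words of a common length $n'\leq n$. For $x\in X'$ let $t(x)<n'$ be the largest $t$ such that at least $B$ words of $X'$ begin with $x_{1:t}$. Fewer than $|D|B$ words have a given value $t(x)=t$ and a given prefix of length $t$. So, for some $t<n'$, at least $|X'|/(n|D|B)$ words of length $t$ have at least $B$ extensions in $X'$.

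Apply this step $J$ times, starting with $X_J=X$. We obtain $t_0<\dots<t_J=n$ and nonempty sets $X_l\subseteq D^{t_l}$ such that each word of $X_{l-1}$ has at least $B$ extensions in $X_l$. Choose one word of $X_0$, exactly $B$ of its extensions in $X_1$, exactly $B$ extensions of each of those in $X_2$, and so on.

Let $A$ be the set of the $B^J$ resulting words. Put $I_1=[1,t_1]$ and $I_l=[t_{l-1}+1,t_l]$ for $l>1$. A given restriction to $I_l$ fits at most one of the $B$ extensions of each chosen word of length $t_{l-1}$, which gives the bound.
\end{proof}

The next lemma is stated for arbitrary pieces, because we use it again for trees. On a chain the pieces will be the intervals $I_l$.

\begin{lemma}\label{pair}
Let $\Pi\subseteq\Sigma^n$ have $m$ elements. Suppose that $[n]$ is partitioned into at most $J'$ pieces, and that each piece $P$ has a map $h_P$ on $\Sigma^P\times D^P$ with at most $b$ values. Put
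$$G=4mb^{J'},\qquad d=J'2^{b^2},\qquad B=2JG^{d}.$$
Let $A$ and $I_1,\dots,I_J$ satisfy the conclusion of Lemma~\ref{spread} for this $B$. Then there are $x,x'\in A$ that differ on every $I_l$ and satisfy, for every piece $P$,
\begin{equation}\label{absorb}
\forall\pi\in\Pi\ \ \forall z\in\{x,x'\}\ \ \exists p\in\Sigma^P:\qquad h_P(p,x_P)=h_P(p,x'_P)=h_P(\pi_P,z_P).
\end{equation}
\end{lemma}
\begin{proof}
For two words $y,y'$ put
$$\Delta_P(y,y')=\{(h_P(p,y_P),h_P(p,y'_P))\mid p\in\Sigma^P\}.$$
Here $p$ ranges over all of $\Sigma^P$, not only over restrictions of patterns in $\Pi$. The \emph{profile} of a set $A'\subseteq A$ is the set of all pairs $(P,\Delta_P(y,y'))$ with $y,y'\in A'$. It has at most $d$ elements, and it can only shrink when $A'$ shrinks.

Start from $A$. While the current set has a subset of relative size at least $1/G$ with a smaller profile, pass to that subset. After at most $d$ steps we reach a set $A^\ast$ with $|A^\ast|\geq|A|/G^d$. Every subset of $A^\ast$ of size at least $|A^\ast|/G$ has the same profile as $A^\ast$.

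Each $\pi\in\Pi$ partitions $A^\ast$ into at most $b^{J'}$ cells, according to the vector $(h_P(\pi_P,y_P))_P$. Call a word \emph{typical} if, for every $\pi$, its cell has at least $|A^\ast|/G$ elements. At most $mb^{J'}|A^\ast|/G=|A^\ast|/4$ words are not typical.

Take a typical word $x$. At most $J|A|/B\leq|A^\ast|/2$ words agree with $x$ on some $I_l$. So there is a typical word $x'$ that differs from $x$ on every $I_l$.

Fix $\pi$, $z$ and $P$, and let $a=h_P(\pi_P,z_P)$. The $\pi$-cell of $z$ has the same profile as $A^\ast$. It therefore contains words $y,y'$ with $\Delta_P(y,y')=\Delta_P(x,x')$. The choice $p=\pi_P$ shows that $(a,a)\in\Delta_P(y,y')$. Hence $(a,a)\in\Delta_P(x,x')$, which is~\eqref{absorb}.
\end{proof}

By Ramsey's theorem there is a number $J$, depending only on $|M|$, such that every coloring of the pairs from $\{0,\dots,J\}$ with $2^{|M|^2}$ colors has a monochromatic set of size $2|M|+2$. We fix this $J$.

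\begin{lemma}\label{exchange}
Let $[n]$ be partitioned into consecutive intervals $I_1,\dots,I_J$, and let $x,x'$ satisfy~\eqref{absorb} for each $P=I_l$, with $h_P=h$. Then there is a nonempty union $K$ of consecutive intervals with the following property. If $z$ is one of $x,x'$, and $\tilde z$ is obtained from $z$ by copying the other word on $K$, then $(h(\pi,z),h(\pi,\tilde z))$ is a switch for every $\pi\in\Pi$.
\end{lemma}
\begin{proof}
Color the pair $i<j$ by $\Delta_{I_{i+1}\cup\dots\cup I_j}(x,x')\subseteq M^2$, and put $s=|M|$. A monochromatic set gives consecutive intervals $K_1,\dots,K_{2s+1}$ such that all unions of consecutive $K_l$ have the same color $\Delta$. The color of a union of two adjacent intervals is the setwise product of their colors. Hence $\Delta\Delta=\Delta$, so $\Delta$ is closed under multiplication.

Take $K=K_{s+1}$. By symmetry we may assume that $z=x$. Fix $\pi$, and put $a_l=h(\pi_{K_l},x_{K_l})$ and $a'=h(\pi_K,x'_K)$. By definition $(a_{s+1},a')\in\Delta$. Concatenating the words given by~\eqref{absorb} shows that $(a_l,a_l)\in\Delta$ for every $l$.

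Two of the $s+1$ products $1,\ a_1,\ a_1a_2,\ \dots,\ a_1\cdots a_s$ coincide. So $a_1\cdots a_s=\alpha g$ and $\alpha e=\alpha$, where $e$ is a nonempty product of elements $a_l$ and $g$ is a possibly empty one. In the same way, $a_{s+2}\cdots a_{2s+1}=g'\beta$ and $e'\beta=\beta$. The pairs
$$(e,e),\qquad(ga_{s+1}g',\ ga'g'),\qquad(e',e')$$
belong to $\Delta=\Delta_K(x,x')$. They are therefore realized by some words $p$, $q$, $r$ on $u=x_K$ and $v=x'_K$.

Thus $(\alpha ga_{s+1}g'\beta,\ \alpha ga'g'\beta)$ is a switch. Multiplying it by the values of $(\pi,x)$ before $K_1$ and after $K_{2s+1}$ gives $(h(\pi,x),h(\pi,\tilde x))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{types}]
Let $X$ consist of the lexicographically least word of each type. Take $B$ from Lemma~\ref{pair} with $J'=J$ and $b=|M|$, and suppose that $|X|\geq(n|D|B)^J$.

The three lemmas give $x,x'\in X$ and an interval $K$ with $x_K\neq x'_K$, such that copying either word into the other on $K$ preserves the type. If, say, $x'_K$ is lexicographically smaller than $x_K$, then $\tilde x$ is smaller than $x$ and has the same type. This contradicts the choice of $X$.

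Hence $|X|<(n|D|B)^J$, which is at most $(2nm|D|)^{\kappa_0}$ for some $\kappa_0$ that depends only on $|M|$.
\end{proof}

\section{Hardness in the presence of a bridge}\label{hardness}
Let $(\mu,\mu')$, $(\nu,\nu')$ be a bridge. By~\eqref{read}, we can store bits in the two halves of a chain and couple any left bit with any right bit. However, $\Gamma$ may have no predicates that force the blocks to be $u$ or $v$. We must therefore account for all labelings.

\subsection{Rounds}
Take the words of the first switch, and $p_0,r_0$ as in~\eqref{read}. Define a multigraph on $M\times M$. For all $\gamma,\delta\in M$ and $w\in D^{|u|}$ it has an edge
$$(\gamma,\ h(r,w)\delta)\longrightarrow(\gamma h(p,w),\ \delta)\qquad\text{with the label }\gamma h(q,w)\delta .$$
Replacing $p,q,r,u,v$ by $p^k,\ qr^{k-1},\ r^k,\ u^k,\ vu^{k-1}$ keeps the switch and raises the adjacency relation to the $k$-th power. Some power of a relation on a finite set is idempotent. So we may assume that adjacency is transitive.

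A vertex is \emph{initial} if its first coordinate is $h(p_0,x')$ for some $x'$, and \emph{final} if its second coordinate is $h(r_0,x'')$ for some $x''$. A word $x=x'w_1\cdots w_Hx''$ defines the walk with vertices
$$\big(h(p_0p^j,\ x'w_1\cdots w_j),\ \ h(r^{H-j}r_0,\ w_{j+1}\cdots w_Hx'')\big),\qquad 0\leq j\leq H .$$
For fixed $x'$ and $x''$, this is a bijection onto the walks of length $H$ that start with first coordinate $h(p_0,x')$ and end with second coordinate $h(r_0,x'')$. The label of the $j$-th edge is $h(\omega_j,x)$, where $\omega_j=p_0p^{j-1}qr^{H-j}r_0$.

Delete the vertices that lie on no walk from an initial vertex to a final one. By a \emph{component} we mean a strongly connected component that contains an edge. Let $A_C$ be the set of labels of the edges inside a component $C$. We use the following facts.
\begin{itemize}
\item By transitivity, any two vertices of a component, equal or not, are joined by an edge.
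\item A vertex of a component can be reached from an initial vertex, and can reach a final vertex, in any prescribed positive number of steps.
\item At most $|M|^2$ edges of a walk lie outside components.
\item The vertex $(\alpha,\beta)$ is initial and final, and has loops labeled $\mu$ and $\mu'$. So $\mu,\mu'\in A_C$ for some $C$.
\end{itemize}

Fix positive integers $m,t,K$. A \emph{round} consists of $m$ blocks, called \emph{slots}, with $t$ further blocks before the first slot, between consecutive slots, and after the last one. The left half of our chain consists of $x'$, then $K$ rounds, then $x''$. The right half is built in the same way from the second switch, and its objects are marked by primes.

For $l\in[K]$ and $i,j\in[m]$, concatenate the word $\omega$ of the $i$-th left slot of round $l$ with the word $\omega'$ of the $j$-th right slot of round $l$. The result defines a constraint, or the zero function, with the value
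$$Y^l_{ij}=f(z_iz'_j),$$
where $z_i$ and $z'_j$ are the labels of the two slots. Thus every affine function of the matrices $Y^1,\dots,Y^K$ is, up to a known constant, an energy over $\Gamma$.

An \emph{assignment} consists of components $C,C'$ and vectors $z\in A_C^m$, $z'\in A_{C'}^m$. Its matrix $(f(z_iz'_j))_{i,j}$ is called \emph{legal}. Put $c_0=2|M|^2$.

\begin{lemma}\label{rounds}
For every labeling, all but at most $c_0$ of the matrices $Y^l$ are legal. If $K\geq3$, then for every legal $Y$ there is a labeling with $Y^2=\dots=Y^{K-1}=Y$.
\end{lemma}
\begin{proof}
In all but $c_0$ rounds both walks stay inside components. For the second statement, use the first round to enter $C$ and $C'$, and the last round to reach final vertices. In the other rounds, put edges with the required labels in the slots and connect them inside the component, which is possible since $t\geq1$.
\end{proof}

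\subsection{Encoding a quadratic polynomial}
In the next lemma a fixed submatrix plays the role of constants, much as a core does in the algebraic theory of CSPs~\cite{BJK}.

\begin{lemma}\label{gadget}
Let $m=|M|+N$. One can declare some assignments \emph{proper}, each encoding a vector $\sigma\in\{0,1\}^N$, so that the following holds.
\begin{enumerate}
\item[(i)] Every $\sigma$ is encoded by a proper assignment.
\item[(ii)] For fixed $C,C'$ and functions $\theta,\theta'$ on labels, the sum of $\prod_i\theta(z_i)\theta'(z'_i)$ over the proper assignments that encode $\sigma$ depends only on $N$ and $\sum_v\sigma_v$.
\item[(iii)] Let $\Phi(\sigma)$ be a quadratic polynomial with integer coefficients of size $N^{{\mathcal O}(1)}$. In polynomial time one can construct an affine function $E_\Phi(Y)$, with integer coefficients of size $N^{{\mathcal O}(1)}$, that equals $2\Phi(\sigma)$ on proper assignments and is at least $1$ on all other assignments.
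\end{enumerate}
\end{lemma}
\begin{proof}
Consider the matrices $F_{C,C'}=(f(zz'))_{z\in A_C,\,z'\in A_{C'}}$. Because of the bridge, one of them has a nonzero mixed difference. Among those that have one, choose a matrix for which the number of distinct rows plus the number of distinct columns is largest. Repeat rows and columns to make it a square matrix $F$ of order $a=|M|$.

We call the first $a$ slots on each side \emph{anchors}. Let $E_1$ be the number of pairs $i,j\leq a$ with $Y_{ij}\neq F_{ij}$. This is an affine function of $Y$. Suppose that an assignment has $E_1=0$. Then its matrix $F_{C,C'}$ has a nonzero mixed difference, and has at least as many distinct rows and columns as $F$. By maximality it has exactly as many. So every row of $F_{C,C'}$ equals the row of an anchor, and the same holds for columns. Each remaining left slot therefore acts as a row of $F$, and each remaining right slot as a column. The row of the slot $a+v$ is $(Y_{a+v,j})_{j\leq a}$.

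The distinct rows of $F$ are $0/1$ vectors, so all of them are vertices of their convex hull. The same holds for the columns. The graph of a polytope is connected, and mixed differences telescope along paths. Hence there are adjacent rows $i_0,i_1$ and adjacent columns $j_0,j_1$ whose mixed difference $\delta$ is nonzero.

Choose an integer affine function that vanishes on the rows $i_0,i_1$ and is at least $1$ on all rows different from them, and choose one for the columns likewise. Let $E_2$ be the sum of these functions over all slots that are not anchors. If $E_1=0$, then $E_2\geq0$. If also $E_2=0$, then the left slot $a+v$ acts as the row $i_{\sigma_v}$ and the right slot $a+v$ acts as the column $j_{\tau_v}$, for some bits $\sigma_v,\tau_v$.

In that situation $\sigma_v$ is $Y_{a+v,j}$ or $1-Y_{a+v,j}$, where $j$ is a fixed column in which the two rows differ. The bit $\tau_v$ is expressed similarly. Further, $Y_{a+u,a+v}$ equals $\delta\sigma_u\tau_v$ plus an integer affine function of $\sigma_u$ and $\tau_v$. Since $\delta\in\{\pm1,\pm2\}$, the product $2\sigma_u\tau_v$ is an integer affine function of $Y$.

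With these substitutions, let $E_3=2\sum_v(\sigma_v+\tau_v-2\sigma_v\tau_v)$, and let $E_4$ be $2\Phi$ with each product $\sigma_u\sigma_v$ replaced by $\sigma_u\tau_v$. Call an assignment proper if $E_1=E_2=E_3=0$. Put
$$E_\Phi=W_1E_1+W_2E_2+W_3E_3+E_4,$$
where $W_k$ is one more than the sum of the absolute values of all coefficients in the later summands. For an assignment that is not proper, the first nonzero value among $E_1,E_2,E_3$ is at least $1$, so $E_\Phi\geq1$. This proves (iii).

The components from which $F$ was taken give (i). For (ii), fix anchors with $E_1=0$. The remaining labels of a proper assignment are then chosen independently, and the sets allowed for the two slots $a+v$ depend only on $\sigma_v$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}(b)}
For a graph $\mathcal G$ on $[N]$ and a number $k\leq N$, put
$$\Phi(\sigma)=\Big(\sum_v\sigma_v-k\Big)^2+\sum_{uv\in\mathcal G}\sigma_u\sigma_v .$$
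This polynomial is nonnegative on $\{0,1\}^N$, and its zeros are the independent sets of size $k$. Let $I$ be their number. Deciding whether $I>0$ is NP-hard, and computing $I$ is \#P-hard~\cite{Val}. Let $W=N^{{\mathcal O}(1)}$ be a positive integer that bounds $|E_\Phi|$ on all $0/1$ matrices.

\paragraph{Minimization.}
Take $t=1$, $K=2c_0W+c_0+1$ and the energy $\sum_lE_\Phi(Y^l)$. We apply Lemmas~\ref{rounds} and~\ref{gadget}. If $I>0$, the minimum is at most $2W\leq c_0W$. If $I=0$, every legal round contributes at least $1$, so the minimum is at least $K-c_0-c_0W>c_0W$. This proves NP-hardness.

\paragraph{The partition function.}
Here we remove the influence of the exceptional rounds by passing to the growth rate in $K$. For $y=2^{-B}$, with $B$ to be chosen, the oracle gives
$$Z_K=\sum_xy^{\sum_lE_\Phi(Y^l)}=\mathbf a^{\top}\mathbf T^K\mathbf b .$$
The matrix $\mathbf T$ is indexed by pairs of a left vertex and a right vertex. Each entry is the sum of $y^{E_\Phi(Y)}$ over the pairs of one-round walks with the given ends. The nonnegative vectors $\mathbf a$ and $\mathbf b$ count the choices of the words $x'$ and $x''$ in both halves.

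The matrix $\mathbf T$ is block triangular. Its nonzero diagonal blocks $\mathbf T_{C,C'}$ correspond to pairs of components. Each such block is reachable from the support of $\mathbf a$, and reaches the support of $\mathbf b$. Therefore the growth rate $\rho=\lim_KZ_K^{1/K}$ is the largest spectral radius of these blocks.

The sequence $Z_K$ satisfies a linear recurrence of order at most $|M|^4$. So $2|M|^4$ oracle calls determine its minimal recurrence, and $\rho$ is the largest modulus of a root of the characteristic polynomial. Hence we can compute $\rho$ to polynomially many bits.

It remains to recover $I$ from $\rho$. Let $U$ be the matrix that counts the edges inside $C$, and let $U_z$ count those with label $z$. The entries of $U$ are positive integers. By the Perron--Frobenius theorem there are $\chi\geq1$ and positive vectors $\xi,\eta$ with $\eta^\top\xi=1$ such that $U^t$ is entrywise within a factor $1\pm\epsilon$ of $\chi^t\xi\eta^\top$, where $\epsilon=2^{-\Omega(t)}$. Put $\theta(z)=\eta^\top U_z\xi$, which is positive for $z\in A_C$. We have
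$$\mathbf T_{C,C'}=\sum_{z,z'}y^{E_\Phi}\,\big(U^tU_{z_1}U^t\cdots U_{z_m}U^t\big)\otimes\big(U'^{\,t}U'_{z'_1}U'^{\,t}\cdots U'_{z'_m}U'^{\,t}\big),$$
where $\otimes$ is the Kronecker product. The spectral radius of a nonnegative matrix is monotone in its entries. So the spectral radius of this block is within a factor $(1\pm\epsilon)^{2m+2}$ of
$$(\chi\chi')^{t(m+1)}\sum_{z,z'}y^{E_\Phi}\prod_i\theta(z_i)\theta'(z'_i).$$

By Lemma~\ref{gadget}, the terms of the last sum with $E_\Phi=0$ add up to $I\cdot s_{C,C'}$, where $s_{C,C'}\geq0$ does not depend on the edges of $\mathcal G$. The other terms add up to at most $y\,2^{{\mathcal O}(N)}$. The number
$$\Theta=\max_{C,C'}\ (\chi\chi')^{t(m+1)}s_{C,C'}$$
does not depend on the edges either, and $\Theta\geq2^{-{\mathcal O}(N)}$ by Lemma~\ref{gadget}(i).

Since $I\leq2^N$, we can choose first $t={\mathcal O}(N)$ and then $B={\mathcal O}(N^2)$ so that $|\rho/\Theta-I|\leq1/20$ for every graph on $[N]$. Let $\rho_0$ be the growth rate for the edgeless graph, for which $I=\binom Nk$. Then $\binom Nk\rho/\rho_0$ is within $1/5$ of $I$. All weights used are positive rationals of polynomial bit size, so \#P-hardness follows.

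\paragraph{Circuits.}
We use the method of nonnegative factorizations~\cite{Yan}. Consider a $(\min,+)$-circuit with $s$ gates. Unfold it into a formula, and choose one argument at each occurrence of $\min$. Every such choice defines an affine function of the weights, and the output is the minimum of these functions.

For a labeling $x$, the $0/1$ vector $(g_\lambda(x))_\lambda$ is the only optimal such vector on some open set of weights. So $E(x)$, as a function of the weights, is defined by one of the choices. Induction over the formula gives
$$E(x)-\min E=\sum_{(o,o')}n_x(o,o')\,\big({\rm val}(o')-{\rm val}(o)\big).$$
Here $o$ runs over the $\min$-gates, $o'$ is an argument of $o$, and $n_x(o,o')\geq0$ counts how often that choice passes from $o$ to $o'$. The differences of values are nonnegative and do not depend on $x$. Hence the matrix $E(x)-\min E$, indexed by weight vectors and labelings, has nonnegative rank at most $2s$.

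For $\zeta\in\{0,1\}^N$ let $\Phi_\zeta(\sigma)=(1-\langle\zeta,\sigma\rangle)^2$. Let $W=N^{{\mathcal O}(1)}$ now bound all the functions $|E_{\Phi_\zeta}|$. Take $t=1$, $K=c_0W+2$ and
$$E^\zeta=\sum_{l=2}^{K-1}E_{\Phi_\zeta}(Y^l).$$
These energies share $n$ and $\Pi$, and both $n$ and $\|\Pi\|$ are polynomial in $N$. By Lemmas~\ref{rounds} and~\ref{gadget} we have $\min E^\zeta\geq-c_0W$, and for each $\sigma$ there is a labeling $x_\sigma$ with $E^\zeta(x_\sigma)=2c_0W\Phi_\zeta(\sigma)$ for all $\zeta$. Thus
$$2c_0W\big(1+\Phi_\zeta(\sigma)\big)=\big(E^\zeta(x_\sigma)-\min E^\zeta\big)+\big(\min E^\zeta+2c_0W\big),$$
and the matrix $1+\Phi_\zeta(\sigma)$ has nonnegative rank at most $2s+1$.

Braun, Fiorini, Pokutta and Steurer~\cite{BFPS} proved the following: a nonnegative matrix indexed by $\{0,1\}^N\times\{0,1\}^N$ that equals $2$ when $\langle\zeta,\sigma\rangle=0$ and $1$ when $\langle\zeta,\sigma\rangle=1$ has nonnegative rank $2^{\Omega(N)}$. Hence $s=2^{\Omega(N)}=2^{n^{\Omega(1)}}$. This completes the proof of Theorem~\ref{main}. \qed

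\section{Patterns on trees}\label{trees}
In this section trees are finite and ordered, and each node has zero or two children. Fix a deterministic bottom-up tree automaton over $\Sigma\times D$, and let $Q$ be its set of reachable states. An instance is a tree with $n$ nodes and a weighted list of $m$ of its $\Sigma$-labelings. A $D$-labeling $x$ satisfies the constraint $\pi$ if the automaton accepts $(\pi,x)$.

\begin{theorem}
For every such automaton, either $Z$ can be computed over any commutative semiring in time polynomial in $n$ and $m$, or all three conclusions of Theorem~\ref{main}(b) hold.
\end{theorem}
\begin{proof}
A \emph{context} is a tree in which one leaf is an unlabeled hole. A labeled tree has a value in $Q$. A labeled context induces a map $Q\to Q$, and these maps form a monoid $M$. Values multiply when contexts are stacked, so Definition~\ref{switch} applies with $p,q,r,u,v$ being labelings of one context.

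A \emph{frame} is a labeled tree or context with some extra unary nodes, called \emph{gaps}, that can be filled by contexts. Let $\sim$ on $Q$ and on $M$ be generated by the pairs of values obtained when the two members of a switch are put into a frame with one gap. Substitution of trees and contexts into each other respects $\sim$.

A bridge now consists of two switches and a tree frame with two gaps for which acceptance has a nonzero mixed difference. If there is no bridge, telescoping gives~\eqref{additive} for context values $\mu\sim\mu'$ and states $\nu\sim\nu'$.

\emph{The number of types.} Let $U$ be a tree or a context. List its nodes other than the hole in preorder, and let $X$ consist of the least labelings of all types. Keep $J$ from Lemma~\ref{exchange} and put $J^\ast=2^{2J+3}$. If $|X|$ exceeds a suitable polynomial in $n$ and $m$, then Lemma~\ref{spread} applies with $J^\ast$ intervals and with the number $B$ required below.

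Mark the first node of each interval and the hole, and close the marks under least common ancestors. The pieces are the marked nodes other than the hole, and the connected components of the unmarked nodes. There are at most $6(J^\ast+1)$ pieces, and each component is a subtree or a context. The value of a piece is a state, a map $Q\to Q$ or a map $Q^2\to Q$.

Lemma~\ref{pair} gives $x,x'\in X$ that differ on all intervals and satisfy~\eqref{absorb} on all pieces. Then~\eqref{absorb} also holds on every context that is a union of pieces. In preorder, a component consists of at most two runs of unmarked nodes, so it meets at most two intervals. Hence $x$ and $x'$ differ on at least $2^{2J+2}$ pieces.

The pieces form a tree in which each vertex has at most two children. Descend from its root, always to the child whose subtree has more pieces on which $x$ and $x'$ differ. If $w$ is the number of such pieces in the current subtree, then $w+1$ at most halves in a step and ends at most $2$. So $w$ drops at least $2J+1$ times.

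Cutting $U$ at these steps gives $2J+1$ consecutive parts on each of which $x$ and $x'$ differ. At most one of them contains the parent of the hole, so $J$ consecutive parts are contexts. The proof of Lemma~\ref{exchange} uses only that the values of consecutive parts multiply, and so it applies to this stack. The resulting exchange preserves both types and makes one of $x,x'$ smaller, a contradiction. So the number of types is polynomial.

\emph{The algorithm.} Assume that there is no bridge. At each node, let $S$ range over the types of labelings of its subtree, and let $T$ range over the types of labelings of the remaining context. At an inner node, a tuple $e=(S_1,S_2,a,T)$ consists of the inside types of the children, a label and an outside type. It determines the inside type $S$ of the node and the outside types $T_1,T_2$ of the children. At a leaf the tuple is $e=(a,T)$. As on a chain, consistent choices of tuples at all nodes correspond bijectively to labelings.

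For a constraint $g$, the number $\varepsilon_{S,T}(x)=g(x,y)-\min_{x'\in S}g(x',y)$ does not depend on $y\in T$, by~\eqref{additive}. Replace the labeling $x_1$ of the first child's subtree by a minimizer in $S_1$, and then $x_2$ by a minimizer in $S_2$. This gives
$$\varepsilon_{S,T}(x)=\varepsilon_{S_1,T_1}(x_1)+\varepsilon_{S_2,T_2}(x_2)+w(e),$$
where $w(e)\in\{0,1\}$ is the value of $\varepsilon_{S,T}$ after both replacements. At a leaf put $w(e)=\varepsilon_{S,T}(a)$.

Thus $g=\min g+\sum_ew(e)$. All these numbers can be computed from one representative of each outside type and from the sets of states attained within each inside type. A bottom-up pass over the pairs $(S,T)$, followed by multiplication by the weights of the constraints with $\min g=1$, computes $Z$.

\emph{Hardness.} Given a bridge, build the two halves of Section~\ref{hardness} as stacks of contexts, and put them into the two gaps. The $D$-labeling $\varphi$ of the frame is now variable too, but it ranges over a fixed finite set. Include $\varphi$ in the definition of an assignment, and replace $f(zz')$ by the acceptance bit of the frame labeled by $\varphi$ and filled with $z$ and $z'$. The matrices in Lemma~\ref{gadget} are then indexed by triples $(\varphi,C,C')$, and $\mathbf T$ becomes a direct sum over $\varphi$. With triples in place of pairs, the rest of Section~\ref{hardness} is unchanged.
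\end{proof}

\section{Examples}
We return to chains. Tractable kinds of patterns can always be combined in one energy.

\begin{corollary}\label{union}
If two automatic families over $D$ with disjoint pattern alphabets $\Sigma_1,\Sigma_2$ have no bridge, then their union has no bridge.
\end{corollary}
\begin{proof}
Suppose that the union has a bridge. One of the four values in~\eqref{mixed} is $1$. Hence the word $p_0pqrr_0\,p'_0p'q'r'r'_0$ is accepted together with some labeling, and so all its letters lie in one alphabet $\Sigma_i\cup\{\square\}$. Words over this alphabet that are syntactically equivalent for the union are also equivalent for the $i$-th family. So the same words give a bridge of that family.
\end{proof}

To exclude a bridge it is often unnecessary to compute the monoid. A bridge yields one constraint and sixteen labelings,
\begin{equation}\label{test}
p_0\,q\,r\,r_0\ p'_0\,p'\,q'\,r'_0\qquad\text{and}\qquad x_0\,w_1w_2\,y_0\ x'_0\,w_3w_4\,y'_0,
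\end{equation}
with $w_1,w_2\in\{u,v\}$ and $w_3,w_4\in\{u',v'\}$. The value of the constraint depends on $w_1$ and on $w_4$, but not on $w_2$ or $w_3$. In particular, $r$ and $p'$ contain no blanks.

\begin{example}[Words and thresholds]
Let $\Sigma=D$, and let $\varrho_\pi$ be either $\{\pi\}$ for all $\pi$, or $\{x\mid x\leq_{\rm lex}\pi\}$ for all $\pi$. The value in~\eqref{test} can depend on $w_4$ only if $w_2=r$. As this must hold for both choices of $w_2$, we get $u=v$, and then the value does not depend on $w_1$. So there is no bridge.

By symmetry, there is none for thresholds compared from the right end. Corollary~\ref{union} allows all three kinds of patterns in one dictionary.
\end{example}

\begin{example}[Several resolutions]
Let $\gamma^1,\dots,\gamma^N$ be arbitrary equivalence relations on $D$. A pattern is a concatenation of $N$ nonempty words, the $i$-th of which consists of classes of $\gamma^i$ tagged with the level $i$. Its predicate is the cartesian product of these classes. The case of nested relations is among the examples of~\cite{Tak}. We claim that there is a bridge if and only if
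$$\gamma^j\not\subseteq\gamma^i\quad\text{and}\quad\gamma^{j'}\not\subseteq\gamma^{i'}\qquad\text{for some }i<j\leq j'<i'.$$

Suppose that there is a bridge. In~\eqref{test}, both $u$ and $v$ match $r$, and exactly one of them matches $q$. So at some offset their letters are separated by the class in $q$, of level $i$, and lie together in the class in $r$, of level $j\geq i$. Hence $\gamma^j\not\subseteq\gamma^i$ and $i<j$. The second switch gives $j'$ and $i'$ in the same way, and $j\leq j'$.

Conversely, take $(a,b)\in\gamma^j\setminus\gamma^i$. Let $u=a^j$, and obtain $v$ by changing its $i$-th letter to $b$. Let $p$ be blank, let $q$ list the classes of $a$ on levels $1,\dots,j$, and let $r$ repeat its class on level $j$. With $\alpha=h(p,u)$ and $\beta=h(r,u)$ this is a switch. Build the second switch symmetrically, and multiply it on the left by the value of a matched word that passes through levels $j,\dots,j'$. Then exactly one term of~\eqref{mixed} is nonzero.

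For instance, patterns that go from coarse to fine and back to coarse are tractable. Patterns that go from fine to strictly coarser and back to fine are hard, and these include words with one run of wildcards when $|D|\geq2$.

The tractable case is not explained by the size of the closure. Let $D=\{0,1,2\}$ and $\Omega=\{0,1\}$, and consider the single predicate $\Omega^k\times\{1\}\times\Omega^k$. The right-aligned intersections of its prefixes give at least $2^k$ distinct predicates in $\overline{\Gamma_\Pi^\cap}$, and reversing the chain changes nothing. Algorithm~\ref{alg} handles any dictionary of coarse-fine-coarse patterns, together with ordinary words and thresholds, in time $n\cdot{\rm poly}(\|\Pi\|)$.
\end{example}

\section{Conclusions}
When matching is decided by a fixed automaton and the weights are arbitrary, an exponential dependence on the length of patterns can be replaced by a polynomial dependence on the dictionary exactly when there is no bridge. For $(\min,+)$-circuits this equivalence is unconditional, and for general algorithms it holds unless ${\rm P}={\rm NP}$.

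Three limitations remain. Our bound on the exponent comes from Ramsey's theorem and is very large, although Algorithm~\ref{alg} generates only the classes that actually occur. The hardness proofs use weights of both signs, so they do not classify the problem with nonpositive weights. Finally, notions of matching that need unbounded memory, such as Hamming balls whose radius is given in the input, lie outside the theorem.

\end{document}
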